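\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm i}
\newcommand{\op}{\mathrm{op}}

\title{A Short Proof of the Asymptotic Normality of Generalized Gaussian Semiparametric Estimators on Multivariate Long-Range Dependent Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pumi and Lopes (2012) studied the multivariate Gaussian Semiparametric Estimator (GSE) built from a general spectral density estimator. In this paper we give a short, self-contained proof of their central limit theorem. After the logarithms of the frequencies are centered, the Hessian of the objective function converges uniformly on a fixed neighborhood of the true parameter, so no preliminary rate of convergence is needed. All moment bounds come from one inequality for quadratic forms. Two of the five original assumptions are not used, and the conditions on the bandwidth and on the spectral density estimator are weakened. We also obtain their two consistency theorems together from Jensen's inequality.
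\end{abstract}

\section{Introduction}

Let $\{X_t\}$ be a $q$-dimensional weakly stationary process and let $\mathcal B$ denote the shift operator. The process is fractionally integrated of order $d\in(-1/2,1/2)^q$ when
\[
\diag\big\{(1-\mathcal B)^{d_1},\dots,(1-\mathcal B)^{d_q}\big\}\big(X_t-\E X_t\big)
\]
has a spectral density that is bounded above and away from zero. VARFIMA processes are the standard example. Since $d$ governs the spectrum near the origin, it can be estimated from the first $m$ Fourier frequencies of a sample of size $n$, where $m=o(n)$.

The GSE, or local Whittle estimator, does this by maximizing a Gaussian likelihood restricted to those frequencies. It was proposed by K\"unsch (1987), and its univariate theory is due to Robinson (1995). Lobato (1999) analyzed a two-step multivariate version. Shimotsu (2007) incorporated the phase of the cross spectrum and proved consistency and asymptotic normality. Models with unknown phase were treated by Robinson (2008) and by D\"uker and Pipiras (2019). Pumi and Lopes (2012) replaced the periodogram in Shimotsu's objective function by a general estimator $f_n$. Their main result, Theorem 4.1, says that the limiting normal law is unchanged if $f_n$ is close enough to the filtered periodogram of the innovations.

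Their proof follows Shimotsu's and has three long parts. First, the consistency argument is repeated with explicit error terms, to show that the estimation error is $o_\P(\log^{-4}n)$. Robinson (2008) also passes through a preliminary rate. Second, this rate is used to expand the Hessian into terms of order up to $\log^2n$, whose divergent parts cancel. Third, the limit law of the score is imported from Shimotsu (2007), where it rests on estimates for trigonometric sums in the manner of Robinson (1995) and Lobato (1999).

Our contribution is a proof that omits the first part and shortens the other two. We cancel the divergent terms before differentiating. Consistency alone then suffices, and the limiting Hessian is read from a second-order expansion of one integral. For the score, a single variance inequality gives both conditions of the martingale central limit theorem, and the only trigonometric fact needed is orthogonality. The martingale central limit theorem is the only result quoted in this proof.

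Several ingredients are borrowed. The centered logarithms come from Robinson (1995), and univariate arguments with rescaled frequencies appear in Dalla et al.\ (2006). Shimotsu (2007) and Pumi and Lopes (2012) use the matrix $H_n$ of \eqref{H}, and its truncation to $j>\kappa m$, to exclude parameter values far from the true one. We use $H_n$ near the true value as well. Our treatment of quadratic forms adapts Bhansali et al.\ (2007) and Giraitis and Koul (2013, Lemma 2.2), who consider scalar i.i.d.\ innovations. In particular, \eqref{tri} is a block version of Lemma 2.1 of Bhansali et al.\ (2007). Scalar martingale differences are studied in Giraitis et al.\ (2017). The vector version needed here is proved in full.

Section 2 defines the estimator and centers the objective function. Section 3 deals with consistency. Section 4 contains the main theorem, whose proof does not use the results of Section 3. Section 5 concludes, and Appendix A contains the proofs.

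\section{Preliminaries}

For a matrix $M$, we write $M'$ for the transpose, $M^*$ for the conjugate transpose and $\re M$ for the entrywise real part. The Euclidean (Frobenius) norm is $\|M\|$ and the operator norm is $\|M\|_\op$. The letter $C$ denotes constants that do not depend on $n$.

Suppose that $X_t-\E X_t=\sum_{k\ge0}A_k\eps_{t-k}$, where the $A_k$ are real $q\times q$ matrices with $\sum_k\|A_k\|^2<\infty$ and $\{\eps_t\}$ is a white noise with covariance $I_q$. Put $A(\lambda):=\sum_kA_ke^{\im k\lambda}$, so that the spectral density is $f:=AA^*/(2\pi)$. For $1\le j\le m<n/2$, let
\[
\lambda_j:=\frac{2\pi j}{n},\qquad \Lambda_j(d):=\diag\big\{\lambda_j^{-d_r}e^{\im(\pi-\lambda_j)d_r/2}\big\}_{r=1}^q .
\]
Given an estimator $f_n$ of $f$, define
\begin{gather*}
\widehat G(d):=\frac1m\sum_{j=1}^m\re\big[\Lambda_j(d)^{-1}f_n(\lambda_j)(\Lambda_j(d)^{-1})^*\big],\\
S(d):=\log\det\widehat G(d)-2\ell\sum_{r=1}^qd_r,\qquad \ell:=\frac1m\sum_{j=1}^m\log\lambda_j .
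\end{gather*}
The estimator $\widehat d$ minimizes $S$ over $\Theta=[-1/2+\epsilon_1,1/2-\epsilon_2]^q$, where $\epsilon_1,\epsilon_2>0$ are fixed. The true parameter is $d_0=(d_1^0,\dots,d_q^0)'\in\Theta$.

Let $u_j:=n^{-1/2}\sum_{t=1}^n\eps_te^{\im t\lambda_j}$, so that the periodogram of the innovations is $I_\eps(\lambda_j)=u_ju_j^*/(2\pi)$. With $B_j:=(2\pi)^{-1/2}\Lambda_j(d_0)^{-1}A(\lambda_j)$, set
\[
F_j:=\Lambda_j(d_0)^{-1}f_n(\lambda_j)(\Lambda_j(d_0)^{-1})^*,\qquad G_j:=B_jB_j^*,\qquad J_j:=B_ju_ju_j^*B_j^* .
\]
These are the values of $f_n$, $f$ and $AI_\eps A^*$ at $\lambda_j$, all normalized in the same way.

\subsection{The centered objective function}

Let $z_j:=\log\lambda_j-\ell+\im(\lambda_j-\pi)/2$. For $\theta\in\mathbb R^q$ and $D:=\diag\theta$, define
\begin{equation}\label{H}
H_n(\theta):=\frac1m\sum_{j=1}^m\re\big[e^{z_jD}F_je^{\bar z_jD}\big],\qquad \psi_n(\theta):=\log\det H_n(\theta).
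\end{equation}
Since $\Lambda_j(d_0+\theta)^{-1}=e^{\ell D}e^{z_jD}\Lambda_j(d_0)^{-1}$, we have $\widehat G(d_0+\theta)=e^{\ell D}H_n(\theta)e^{\ell D}$. Therefore
\[
S(d_0+\theta)=\psi_n(\theta)-2\ell\sum_rd_r^0,
\]
and $\widehat\theta:=\widehat d-d_0$ minimizes $\psi_n$ over $\Theta-d_0$.

We have $\re z_j=\log(j/m)+c_m$, where $c_m:=-m^{-1}\sum_{k=1}^m\log(k/m)$ lies in $[0,1]$ and tends to $1$. Hence
\begin{equation}\label{z}
\sum_{j=1}^m\re z_j=0,\qquad |z_j|\le3+\log(m/j),\qquad |z_{j+1}-z_j|\le3/j .
\end{equation}
If $m\to\infty$ and $m/n\to0$, then $z_{\lceil mx\rceil}\to z(x):=1+\log x-\im\pi/2$ for $0<x\le1$, and
\begin{equation}\label{mom}
\int_0^1\re z\,dx=0,\qquad\int_0^1\re (z^2)\,dx=1-\frac{\pi^2}4,\qquad\int_0^1|z|^2dx=1+\frac{\pi^2}4 .
\end{equation}
Let $\theta$ range over a compact set, and let $\varphi(z,\theta)$ be continuous with $|\varphi|\le Ce^{|z|/2}$. Then
\begin{equation}\label{riem}
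\sup_\theta\Big|\frac1m\sum_{j=1}^m\varphi(z_j,\theta)-\int_0^1\varphi(z(x),\theta)\,dx\Big|\longrightarrow0 .
\end{equation}
Indeed, $\sup_\theta|\varphi(z_{\lceil mx\rceil},\theta)-\varphi(z(x),\theta)|$ tends to zero and is at most $Cx^{-1/2}$, so dominated convergence applies.

\subsection{Quadratic forms}

Let $\eps:=(\eps_1',\dots,\eps_n')'$. For a nonrandom complex $nq\times nq$ matrix $R$ with $q\times q$ blocks $R_{tk}$, put $Q(R):=\eps'R\eps-\tr R$. Let $\mathcal F_t:=\sigma(\eps_k,\,k\le t)$.

\begin{lema}\label{var}
Suppose that $\E(\eps_t|\mathcal F_{t-1})=0$ and $\E(\eps_t\eps_t'|\mathcal F_{t-1})=I_q$ for all $t$. If $\sup_t\E\|\eps_t\|^4<\infty$, or if every block $R_{tt}$ vanishes, then
\[
\E|Q(R)|^2\le C\|R\|^2 .
\]
\end{lema}

For nonrandom complex $q\times q$ matrices $W_1,\dots,W_m$, which may depend on $n$, put $K_j:=B_j^*W_jB_j$ and
\[
T(W):=\sum_{j=1}^m\tr\big[W_j(J_j-G_j)\big]=\sum_{j=1}^m\big(u_j^*K_ju_j-\tr K_j\big).
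\]
Every entry of a weighted sum $\sum_jb_j(J_j-G_j)$ has this form, with $\|W_j\|=|b_j|$. The definition of $u_j$ and Parseval's identity give
\begin{equation}\label{R}
T(W)=Q(R),\qquad R_{tk}:=\frac1n\sum_{j=1}^mK_je^{\im(k-t)\lambda_j},\qquad\|R\|^2=\sum_{j=1}^m\|K_j\|^2 .
\end{equation}

\section{Consistency of the estimator}

Let $G_0=(G_0^{rs})$ be real, symmetric and positive definite. We keep the labels that Pumi and Lopes (2012) give to the assumptions. Their \textbf{A3}, a bound on the derivative of $A$, is not needed.
\begin{itemize}
\item[\textbf{A1.}] For all $r,s$, we have $f_{rs}(\lambda)=\lambda^{-d_r^0-d_s^0}\big(e^{\im\pi(d_r^0-d_s^0)/2}G_0^{rs}+o(1)\big)$ as $\lambda\to0^+$.
\item[\textbf{A2.}] For all $t$, $\E(\eps_t|\mathcal F_{t-1})=0$ and $\E(\eps_t\eps_t'|\mathcal F_{t-1})=I_q$ a.s. There is a square integrable $\xi$ such that $\P(\|\eps_t\|^2>x)\le C\,\P(\xi^2>x)$ for all $t$ and all $x>0$.
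\item[\textbf{A4.}] $1/m+m/n\to0$.
\end{itemize}
Under \textbf{A1} and \textbf{A4}, since $\|B_j\|^2=\tr G_j$,
\begin{equation}\label{G}
\max_{1\le j\le m}\|G_j-G_0\|\to0,\qquad\|B_j\|\le C,\qquad\|K_j\|\le C\|W_j\| .
\end{equation}

\begin{thm}\label{cons}
Assume \textbf{A1}, \textbf{A2} and \textbf{A4}, and let each $f_n(\lambda_j)$ be Hermitian and positive semidefinite. Suppose that
\begin{equation}\label{c}
\frac1m\sum_{j=1}^m\|F_j-G_j\|=o_\P(1)\qquad\text{or}\qquad\frac1m\sum_{j=1}^m\|F_j-J_j\|=o_\P(1).
\end{equation}
Then $\widehat d\to d_0$ in probability. This remains true if $\Theta$ is replaced by any bounded set containing $d_0$.
\end{thm}

\begin{rmk}
Theorem 3.1 of Pumi and Lopes (2012) assumes $f_n-f=o_\P(n^{-\beta})$ and $d_0\in[-\beta/2,0)^q$. In that case $\lambda_j^{d_r^0+d_s^0}\le Cn^\beta$, and the first condition in \eqref{c} holds. Their Theorem 3.2 assumes $\E\|F_j-J_j\|=o(1)$, which gives the second. As in their proofs, these bounds are understood uniformly in $j\le m$, and $f_n$ is taken to be positive semidefinite.
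\end{rmk}

\section{Asymptotic normality of the estimator}

In this section $f_n$ need not be positive semidefinite. We use the following assumptions, which imply those of Section 3.
\begin{itemize}
\item[\textbf{B1.}] For some $\alpha\in(0,2]$ and all $r,s$, as $\lambda\to0^+$,
\[
f_{rs}(\lambda)=\lambda^{-d_r^0-d_s^0}\big(e^{\im(\pi-\lambda)(d_r^0-d_s^0)/2}G_0^{rs}+O(\lambda^\alpha)\big).
\]
\item[\textbf{B2.}] In addition to \textbf{A2}, $\sup_t\E\|\eps_t\|^4<\infty$.
\item[\textbf{B4$^*$.}] $1/m+m^{1+2\alpha}/n^{2\alpha}\to0$.
\end{itemize}

\begin{rmk}
Assumption \textbf{B4} of Pumi and Lopes (2012) implies \textbf{B4$^*$}. It has an extra factor $\log^2m$ in the second term and also requires $\log n=o(m^\delta)$ for every $\delta>0$. We do not use their \textbf{B3} (which is \textbf{A3}) or their \textbf{B5} (convergence of $B_j$ to a real matrix). We read their finite fourth moment assumption as a bound that does not depend on $t$. The proof of Shimotsu (2007), to which they refer, assumes constant fourth moments.
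\end{rmk}

\begin{lema}\label{clt}
Assume \textbf{B1}, \textbf{B2} and \textbf{B4$^*$}.
\begin{itemize}
\item[\rm(a)] $\E|T(W)|^2\le C\sum_j\|W_j\|^2$.
\item[\rm(b)] If the $W_j$ are Hermitian, $\max_j\|W_j\|\to0$ and $\sum_j\tr[(W_jG_j)^2]\to\sigma^2\in(0,\infty)$, then $T(W)\overset{d}{\longrightarrow}N(0,\sigma^2)$.
\end{itemize}
\end{lema}

We measure a sequence of matrices $x_1,\dots,x_m$ by the norm
\[
\mathcal N(x_j):=\Big\|\sum_{j=1}^mx_j\Big\|+\sum_{v=1}^{m-1}\frac1v\Big\|\sum_{j=1}^vx_j\Big\| .
\]
For scalars $b_j$, summation by parts gives
\begin{equation}\label{abel}
\Big\|\sum_{j=1}^mb_jx_j\Big\|\le c\,\mathcal N(x_j)\qquad\text{if }|b_m|\le c\text{ and }|b_{j+1}-b_j|\le c/j\text{ for }j<m .
\end{equation}
Our condition on $f_n$ is
\begin{equation}\label{weak}
\mathcal N(F_j-J_j)=o_\P(m^{1/2}).
\end{equation}
The condition of Pumi and Lopes (2012) is that, for all $r,s$,
\begin{equation}\label{PL}
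\max_{1\le v\le m}\Big|\sum_{j=1}^v\big[f_n(\lambda_j)-A(\lambda_j)I_\eps(\lambda_j)A(\lambda_j)^*\big]_{rs}\Big|=o_\P\Big(\frac m{n^{1+|d_r^0+d_s^0|}}\Big).
\end{equation}

\begin{lema}\label{impl}
Under \textbf{A4}, condition \eqref{PL} implies \eqref{weak}.
\end{lema}

We can now state the main result. The symbol $\odot$ denotes the Hadamard product.

\begin{thm}\label{main}
Assume \textbf{B1}, \textbf{B2} and \textbf{B4$^*$}, and let $f_n$ satisfy \eqref{PL} or, more generally, \eqref{weak}. If $d_0$ is an interior point of $\Theta$ and $\widehat d\to d_0$ in probability, then
\[
m^{1/2}(\widehat d-d_0)\overset{d}{\longrightarrow}N(0,\Sigma^{-1}),\qquad
\Sigma:=2\Big[G_0\odot G_0^{-1}+I_q+\frac{\pi^2}4\big(G_0\odot G_0^{-1}-I_q\big)\Big].
\]
\end{thm}

\begin{rmk}\label{bd}
Pumi and Lopes (2012) leave implicit that $d_0$ is interior, but their proof starts from $\nabla S(\widehat d)=0$. The condition is necessary: at a boundary point one coordinate of $\widehat d-d_0$ has a fixed sign, which rules out the stated limit. In that case the limit is the law of $\arg\min_{y\in\mathcal C}(y-Z)'\Sigma(y-Z)$, where $Z\sim N(0,\Sigma^{-1})$ and $\mathcal C$ is the tangent cone of $\Theta$ at $d_0$. This is the usual form of a boundary limit (Andrews, 1999), and we verify it after the proof of the theorem.
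\end{rmk}

\section{Conclusions}

We have proved the consistency and asymptotic normality theorems of Pumi and Lopes (2012) from the centered objective function \eqref{H}. In this form the Hessian has no divergent terms, so neither a preliminary rate nor a lower bound on the growth of $m$ is required. The limiting variance of the score depends on $B_j$ only through $B_jB_j^*$, so $B_j$ itself need not converge. As in the original theorems, the closeness of $f_n$ to $f$ or to $AI_\eps A^*$ is a hypothesis. We make no claim about its validity for the smoothed or the tapered periodogram.

\section*{Appendix A: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We quote two standard results on martingales. The first is used only for Theorem \ref{cons}.

\smallskip\noindent\emph{Weak law} (Hall and Heyde, 1980, Theorem 2.19). Let $\{Y_t\}$ be adapted to $\{\mathcal F_t\}$. Suppose that $\P(|Y_t|>x)\le C\,\P(|Y|>x)$ for all $t$ and $x\ge0$, where $\E|Y|<\infty$. Then $n^{-1}\sum_{t\le n}[Y_t-\E(Y_t|\mathcal F_{t-1})]\to0$ in probability.

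\smallskip\noindent\emph{Central limit theorem} (Billingsley, 1995, Theorem 35.12, with Lyapunov's condition). For each $n$, let $Y_{n1},\dots,Y_{nn}$ be real martingale differences with respect to $\{\mathcal F_t\}$. Suppose that $\sum_t\E(Y_{nt}^2|\mathcal F_{t-1})\to\sigma^2>0$ in probability and that $\sum_t\E|Y_{nt}|^p\to0$ for some $p>2$. Then $\sum_tY_{nt}\overset{d}{\longrightarrow}N(0,\sigma^2)$.

\subsubsection*{Proof of Lemma \ref{var}:}
Write
\[
Q(R)=\sum_t\big(\eps_t'R_{tt}\eps_t-\tr R_{tt}\big)+\sum_t\eps_t'\sum_{k<t}(R_{tk}+R_{kt}')\eps_k .
\]
Both are sums of martingale differences. The first is zero if all $R_{tt}$ vanish, and otherwise has second moment at most $\sum_t\|R_{tt}\|^2\,\E\|\eps_t\|^4$. Since the conditional covariances equal $I_q$, the second has second moment $\sum_{k<t}\|R_{tk}+R_{kt}'\|^2\le2\|R\|^2$. \qed

\subsubsection*{Proof of Theorem \ref{cons}:}
Let $\mathcal K\subset\mathbb R^q\setminus\{0\}$ be compact. It suffices to show that $\inf_{\mathcal K}\det H_n>\det H_n(0)$ with probability tending to one.

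First observe that $T(W)=o_\P(m)$ whenever $\max_j\|W_j\|\le C$. Indeed, the off-diagonal blocks in \eqref{R} contribute $O_\P(m^{1/2})$ by Lemma \ref{var}. The diagonal blocks contribute $\tr\big[(\sum_jK_j)(n^{-1}\sum_t\eps_t\eps_t'-I_q)\big]$, which is $o_\P(m)$ by the weak law.

For $0<\kappa<1/2$, let $H_{n,\kappa}$ consist of the terms of $H_n$ with $j>\kappa m$. All terms are positive semidefinite, so $\det H_n\ge\det H_{n,\kappa}$. For these $j$ the $z_j$ are bounded. Hence \eqref{c}, \eqref{G} and the observation above let us replace $F_j$ by $G_0$, and for each $\theta$
\[
H_{n,\kappa}(\theta)\overset{\P}{\longrightarrow}h_\kappa(\theta):=\int_\kappa^1\re P_\theta(x)\,dx,\qquad P_\theta(x):=e^{z(x)D}G_0e^{\overline{z(x)}D}.
\]
In the same way, $H_n(0)\to G_0$ in probability. The convergence of $H_{n,\kappa}$ is uniform on $\mathcal K$, because its Lipschitz constant there is at most $Cm^{-1}\sum_j\|F_j\|$. This is $O_\P(1)$ by \eqref{c}, since $\E\|J_j\|=\tr G_j$.

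It remains to find $\kappa$ with $\inf_{\mathcal K}\det h_\kappa>\det G_0$. The function $\log\det$ is strictly concave on Hermitian positive definite matrices. In particular $\log\det\re P\ge\log\det P$, as $\re P=(P+\bar P)/2$. The diagonal entries of $P_\theta(x)$ are $G_0^{rr}(ex)^{2\theta_r}$, so $P_\theta$ is not constant on $(1/2,1)$ if $\theta\ne0$. Thus the continuous function
\[
g(\theta):=\frac12\log\det\Big(2\int_{1/2}^1P_\theta\,dx\Big)-\int_{1/2}^1\log\det P_\theta\,dx
\]
has a positive minimum on $\mathcal K$. Replace $P_\theta$ on $(1/2,1)$ by its average over that interval, and apply Jensen's inequality on $(\kappa,1)$. Since $\log\det P_\theta(x)=\log\det G_0+2(1+\log x)\tr D$, we obtain
\[
\log\det\frac{h_\kappa(\theta)}{1-\kappa}\ge\frac{g(\theta)+\int_\kappa^1\log\det P_\theta\,dx}{1-\kappa}
=\log\det G_0+\frac{g(\theta)-2\kappa\log(\kappa)\tr D}{1-\kappa}.
\]
Every sufficiently small $\kappa$ therefore has the required property. \qed

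\subsubsection*{Proof of Lemma \ref{clt}:}
(a) Combine Lemma \ref{var}, \eqref{R} and \eqref{G}.

\smallskip\noindent(b) The $K_j$ are Hermitian, with $\|K_j\|^2=\tr[(W_jG_j)^2]$. Hence $R$ in \eqref{R} is Hermitian, $M:=\re R$ is symmetric, and $T(W)=Q(M)$. The $2m$ frequencies $\pm\lambda_j$ are distinct modulo $2\pi$, so Parseval's identity gives
\[
\|M\|^2=\tfrac12\sum_j\|K_j\|^2\to\sigma^2/2 .
\]
For every value of $\eps\in\mathbb R^{nq}$ we have $\eps'M\eps=\sum_ju_j^*K_ju_j$ and $\sum_j\|u_j\|^2\le\|\eps\|^2$. Therefore $\|M\|_\op\le\max_j\|K_j\|\to0$.

Write $M=L+L'+\Delta$, where $L$ consists of the blocks $M_{tk}$ with $k<t$ and $\Delta$ is block diagonal. Then
\[
\|\Delta\|^2\le\frac1n\Big\|\sum_jK_j\Big\|^2\le\frac mn\sum_j\|K_j\|^2\to0 .
\]
So $4\|L\|^2\to\sigma^2$, and $Q(\Delta)=o_\P(1)$ by Lemma \ref{var}. Let $L_t$ be the $t$-th block row of $L$. The vector $Z_t:=L_t\eps$ is $\mathcal F_{t-1}$-measurable, and
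\[
T(W)=\sum_{t=1}^n2\eps_t'Z_t+o_\P(1).
\]
We check the two conditions of the martingale central limit theorem.

The conditional variances add up to $4\sum_t\|Z_t\|^2=4\|L\|^2+4Q(L'L)$. For $l\le k$, the $(k,l)$ blocks of $L'L$ and of $L'M$ both equal $\sum_{t>k}M_{tk}'M_{tl}$. Since $L'L$ is symmetric,
\begin{equation}\label{tri}
\|L'L\|^2\le2\|L'M\|^2\le2\|L\|^2\|M\|_\op^2\to0 .
\end{equation}
By Lemma \ref{var}, the sum of the conditional variances tends to $\sigma^2$ in probability.

The block $M_{tk}$ depends only on $k-t$ modulo $n$, so $\|L_t\|^2\le\|M\|^2/n$. By Lemma \ref{var} again, $\E\|Z_t\|^4=\|L_t\|^4+\E[Q(L_t'L_t)^2]\le Cn^{-2}$. Conditioning on $\mathcal F_{t-1}$ gives $\E(\|\eps_t\|^2\|Z_t\|^4)=q\,\E\|Z_t\|^4$. By H\"older's inequality,
\[
\sum_t\E|\eps_t'Z_t|^{8/3}\le\sum_t\big[\E(\|\eps_t\|^2\|Z_t\|^4)\big]^{2/3}\big[\E\|\eps_t\|^4\big]^{1/3}\le Cn^{-1/3}\to0 .
\]
This is Lyapunov's condition. \qed

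\subsubsection*{Proof of Lemma \ref{impl}:}
Put $a:=d_r^0+d_s^0$. The $(r,s)$ entry of $F_j-J_j$ is the $j$-th summand in \eqref{PL} multiplied by $b_j:=\lambda_j^ae^{\im(\lambda_j-\pi)(d_r^0-d_s^0)/2}$. The sequence $\lambda_j^a$ is monotone and at most $Cn^{|a|}$, and the exponential factor has bounded total variation. Hence $\max_j|b_j|+\sum_{j<m}|b_{j+1}-b_j|\le Cn^{|a|}$. Summation by parts gives $\max_v\|\sum_{j\le v}(F_j-J_j)\|=o_\P(m/n)$, so $\mathcal N(F_j-J_j)=o_\P(\log m)$. \qed

\subsubsection*{Proof of Theorem \ref{main}:}
By Lemma \ref{impl} we may assume \eqref{weak}. Write
\[
F_j=G_0+(J_j-G_j)+E_j,\qquad E_j:=(F_j-J_j)+(G_j-G_0).
\]
By \textbf{B1} and \textbf{B4$^*$}, $\mathcal N(G_j-G_0)\le Cm(m/n)^\alpha=o(m^{1/2})$. By Lemma \ref{clt}(a), $\E\|\sum_{j\le v}(J_j-G_j)\|\le Cv^{1/2}$, so $\E\,\mathcal N(J_j-G_j)\le Cm^{1/2}$. Therefore
\begin{equation}\label{N}
\mathcal N(E_j)=o_\P(m^{1/2}),\qquad\mathcal N(F_j-G_0)=O_\P(m^{1/2}).
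\end{equation}

\emph{The Hessian.} Let $\max_r|\theta_r|\le1/8$. In $H_n(\theta)$, the $(r,s)$ entry of $F_j$ carries the weight $e^{\theta_rz+\theta_s\bar z}$ evaluated at $z=z_j$. Let $\varphi(z,\theta)$ be this weight or one of its $\theta$-derivatives of order at most two. Both $\varphi$ and its gradient in $z\in\mathbb C=\mathbb R^2$ are bounded by $C(1+|z|)^2e^{|z|/4}\le Ce^{|z|/3}$. By \eqref{z}, inequality \eqref{abel} applies to $b_j=\varphi(z_j,\theta)$ with $c=Cm^{1/3}$. Thus
\[
\sup_\theta\Big\|\frac1m\sum_j\varphi(z_j,\theta)(F_j-G_0)\Big\|\le Cm^{-2/3}\mathcal N(F_j-G_0)=O_\P(m^{-1/6}).
\]
Together with \eqref{riem}, this shows that $H_n$ and its first two derivatives converge in probability, uniformly for $\max_r|\theta_r|\le1/8$, to
\[
h(\theta):=\int_0^1\re\big[e^{z(x)D}G_0e^{\overline{z(x)}D}\big]dx
\]
and its corresponding derivatives. Expanding the exponentials and using \eqref{mom},
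\[
h(\theta)=G_0+\tfrac12\big(1-\tfrac{\pi^2}4\big)(D^2G_0+G_0D^2)+\big(1+\tfrac{\pi^2}4\big)DG_0D+O(\|\theta\|^3).
\]
Since $\tr(G_0^{-1}DG_0D)=\theta'(G_0\odot G_0^{-1})\theta$, the definition of $\Sigma$ reads
\begin{equation}\label{Sig}
\tfrac12\theta'\Sigma\theta=\big(1-\tfrac{\pi^2}4\big)\tr D^2+\big(1+\tfrac{\pi^2}4\big)\tr(G_0^{-1}DG_0D).
\end{equation}
Hence $\log\det h(\theta)=\log\det G_0+\frac12\theta'\Sigma\theta+O(\|\theta\|^3)$. Because $\widehat\theta\to0$ in probability, the uniform convergence gives
\begin{equation}\label{hess}
\Sigma_n:=\int_0^1\nabla^2\psi_n(\tau\widehat\theta)\,d\tau\overset{\P}{\longrightarrow}\Sigma .
\end{equation}
The matrix $\Sigma$ is positive definite. Indeed, for $Y:=G_0^{-1/2}DG_0^{1/2}$ we have $\tr(G_0^{-1}DG_0D)=\|Y\|^2\ge\tr Y^2=\tr D^2$, so \eqref{Sig} gives $\theta'\Sigma\theta\ge4\|\theta\|^2$.

\smallskip
\emph{The score.} Now fix any $\theta\ne0$, again with $D=\diag\theta$. Then
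\[
m^{1/2}\theta'\nabla\psi_n(0)=\tr\big[H_n(0)^{-1}V_n\big],\qquad V_n:=m^{-1/2}\sum_j\re\big[z_jDF_j+\bar z_jF_jD\big].
\]
Substitute $F_j=G_0+(J_j-G_j)+E_j$ in $V_n$. The term $G_0$ contributes zero, because it is real and $\sum_j\re z_j=0$. The terms $E_j$ contribute $o_\P(1)$, by \eqref{N} and \eqref{abel} with $c=3$. The terms $J_j-G_j$ contribute $O_\P(1)$, by Lemma \ref{clt}(a) and $\sum_j|z_j|^2=O(m)$. We may therefore replace $H_n(0)$ by its limit $G_0$, which gives
\[
m^{1/2}\theta'\nabla\psi_n(0)=T(W)+o_\P(1),\qquad W_j:=m^{-1/2}\big(z_jG_0^{-1}D+\bar z_jDG_0^{-1}\big).
\]
Here $T(W)$ is real because the $W_j$ are Hermitian. Moreover, $\max_j\|W_j\|\to0$ and $\sum_j\|W_j\|^2=O(1)$. By \eqref{G} we may replace $G_j$ by $G_0$ in the variance:
\[
\sum_j\tr[(W_jG_j)^2]=\frac2m\sum_j\Big[\re(z_j^2)\tr D^2+|z_j|^2\tr(G_0^{-1}DG_0D)\Big]+o(1).
\]
This tends to $\theta'\Sigma\theta$, by \eqref{riem}, \eqref{mom} and \eqref{Sig}. Lemma \ref{clt}(b) and the Cram\'er--Wold device yield
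\begin{equation}\label{score}
U_n:=m^{1/2}\nabla\psi_n(0)\overset{d}{\longrightarrow}N(0,\Sigma).
\end{equation}

Finally, $d_0$ is interior, so with probability tending to one
\[
0=m^{1/2}\nabla\psi_n(\widehat\theta)=U_n+\Sigma_n\,m^{1/2}\widehat\theta .
\]
The theorem follows from \eqref{hess} and \eqref{score}. \qed

\subsubsection*{Proof of Remark \ref{bd}:}
The proofs of \eqref{hess} and \eqref{score} did not use that $d_0$ is interior. Near the origin, $\Theta-d_0$ coincides with the closed convex cone $\mathcal C$. Hence, with probability tending to one, $x:=m^{1/2}\widehat\theta$ satisfies $(U_n+\Sigma_nx)'(y-x)\ge0$ for all $y\in\mathcal C$. When $\Sigma_n$ is positive definite, this says that $x$ minimizes $U_n'y+\frac12y'\Sigma_ny$ over $\mathcal C$. The minimizer is continuous in $(U_n,\Sigma_n)$, so the continuous mapping theorem gives the stated limit. \qed

\end{document}
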